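\documentclass[journal,onecolumn,letterpaper,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\allowdisplaybreaks

\title{A Square-Root Threshold for Network-Independent Learning with Infinitely Many Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study agents that average their beliefs geometrically over a fixed connected network and then apply Bayes' rule. The weights are doubly stochastic, the prior is common, the observations are independent, and the model is correctly specified. With bounded log-likelihoods, the network is known not to affect the exponential rate of learning. We determine how far this property extends, in probability and at all but a vanishing fraction of times. For countably many hypotheses it needs no condition on the likelihoods. For a continuum it holds at prior-almost every hypothesis if the upper tail of the log-density of one observation is $o(x^{-1/2})$. If the tail may exceed $x^{-1/2}$ by a factor that tends to infinity, however slowly, the network can decide whether learning happens at all. Given the number of agents and any closed set of real numbers, we construct such a model on the unit square, with a countable alphabet. For symmetric positive definite weights, an agent learns in this model if and only if the largest nontrivial eigenvalue visible to it lies in the given set. For instance, a ring can learn while the complete graph on the same agents fails.
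\end{abstract}

\section{Introduction}

The designer of a sensor network often has little control over which nodes can communicate. It is therefore useful to know that a distributed estimation rule behaves in the long run like a centralized one, whatever the graph.

Guarantees of this kind are central to the literature on non-Bayesian learning that grew out of \cite{jad}. For finitely many hypotheses and doubly stochastic weights, geometric averaging discards wrong hypotheses at an exponential rate that does not depend on the graph \cite{sha,fast,lal}. Finer comparisons with centralized tests appear in \cite{hua,car}. Nedi\'c, Olshevsky and Uribe \cite{nou} extended the analysis to countable and continuous hypothesis sets. They assume finite alphabets and likelihoods bounded below by some $\alpha>0$, and they replace the network weights by uniform weights at the cost of a constant factor that depends on $\alpha$. This approach was developed further in \cite{coop}. Wu and Uribe \cite{wu} obtained consistency and contraction results under moment assumptions and a prior mass condition on Kullback-Leibler neighborhoods. The centralized object in these comparisons is a fractional posterior, which has its own theory \cite{wal,bha,mil}.

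We ask how much of these assumptions network independence needs. To our knowledge, earlier work on this rule gives neither a sharp condition nor a correctly specified model in which two connected, doubly stochastic networks on the same agents reach different conclusions.

{\it We prove three results.} First, for countably many hypotheses, the truncated log-beliefs of an agent and of the centralized learner differ on average by a constant, with no condition on the likelihoods. Second, for a continuum, suppose that the log-density has upper tail $o(x^{-p})$ with $1/2\le p<1$. Then, at prior-almost every hypothesis, the difference is $o(k^{1/p-1})$ in probability at most times $k$. Third, we construct examples showing that this order is tight. At the critical exponent $p=1/2$, the centralized learner in our example succeeds, while the success of an agent depends on an eigenvalue of its symmetric positive definite weight matrix in a prescribed way.

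The examples belong to the tradition of Freedman \cite{fre} and of Barron, Schervish and Wasserman \cite{bsw}, from whom we take the idea of rare hypotheses that track the sample. Here the rare hypotheses track the weights that the network has placed on the sample.

Section~\ref{sec:setup} states the model. Section~\ref{sec:alg} recalls the algorithm and proves a comparison inequality. Sections~\ref{sec:count} and~\ref{sec:cont} apply it to countable and continuous hypothesis sets. Section~\ref{sec:ex} contains the examples, and Section~\ref{sec:con} concludes.

\noindent{\bf Notation}: We write $a\vee b=\max\{a,b\}$, $a^+=a\vee0$ and $\log^+a=(\log a)^+$, and we set $0^0=1$. The indicator of a set $B$ is $\one_B$. The Hellinger distance is given by $h^2(f,g)=1-\int\sqrt{fg}$, so total variation lies between $h^2$ and $\sqrt2\,h$. The symbols $\Prob$ and $\E$ refer to the observations under the true hypothesis.

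\section{Problem Formulation}\label{sec:setup}

There are $n\ge2$ agents with a common initial belief $\pi$ on a measurable space $\Theta$. Agent $j$ has a jointly measurable family of densities $\ell^j(\cdot|\theta)$ with respect to a \emph{probability} measure $\nu^j$. Any $\sigma$-finite dominating measure can be replaced by such a measure. The densities may be unbounded and may vanish.

\begin{assumption}\label{as:obs}
There is a $\theta^*\in\Theta$ such that the observation $S_t^j$ of agent $j$ at time $t$ has density $\ell^j(\cdot|\theta^*)$. The observations are independent across agents and times.
\end{assumption}

\begin{assumption}\label{as:net}
The matrix $A=[a_{ij}]$ is doubly stochastic with a positive diagonal. Its positive off-diagonal entries are the edges of a connected undirected graph.
\end{assumption}

Assumption~\ref{as:net} is the network assumption of \cite{nou}. By the Perron-Frobenius theorem, there are $C_0<\infty$ and $\beta\in(0,1)$ such that
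\begin{equation}\label{eq:mix}
\left|[A^\tau]_{ij}-1/n\right|\le C_0\beta^\tau\qquad\text{for all } i,j\text{ and }\tau\ge0 .
\end{equation}
The agents aim to concentrate their beliefs on the balls
\[
\mathcal{B}_r(\theta^*)=\Big\{\theta\ \Big|\ \frac1n\sum_{j=1}^n h^2\big(\ell^j(\cdot|\theta^*),\ell^j(\cdot|\theta)\big)\le r^2\Big\}.
\]

\section{Distributed Learning Algorithm}\label{sec:alg}

The rule of \cite{nou} starts from $\mu_0^i=\pi$ and sets
\[
\frac{d\mu_k^i}{d\pi}(\theta)\propto \ell^i(S_k^i|\theta)\prod_{j=1}^n\Big(\frac{d\mu_{k-1}^j}{d\pi}(\theta)\Big)^{a_{ij}} .
\]
Let $R_t^j(\theta)=\ell^j(S_t^j|\theta)/\ell^j(S_t^j|\theta^*)$. Unrolling the recursion gives the first formula below. The second defines the \emph{centralized belief} $\bar\mu_k$, which does not involve the network:
\begin{equation}\label{eq:closed}
\frac{d\mu_k^i}{d\pi}=\frac1{Z_k^i}\prod_{t=1}^k\prod_{j=1}^n (R_t^j)^{[A^{k-t}]_{ij}},
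\qquad
\frac{d\bar\mu_k}{d\pi}=\frac1{\bar Z_k}\prod_{t=1}^k\prod_{j=1}^n (R_t^j)^{1/n}.
\end{equation}
We call the exponent of $R_t^j$ the \emph{weight} of that observation, and $k-t$ its \emph{lag}. In both formulas the weights lie in $[0,1]$ and sum to $k$.

If $R$ is the likelihood ratio of a law at Hellinger distance $h$ from the true one, then $\E R\le1$ and $\E\sqrt R=1-h^2$. H\"older's inequality gives
\begin{equation}\label{eq:aff}
\E R^w\le(1-h^2)^{2\min\{w,1-w\}}\le1\qquad\text{for }0\le w\le1 .
\end{equation}
This is the standard tool for fractional posteriors \cite{wal,bha}. It shows that the normalizing constants are almost surely finite. They are positive if $\pi(\{\theta^*\})>0$, and by Lemma~\ref{lem:norm} below they are almost surely positive for $\pi$-almost every $\theta^*$.

\begin{definition}
Fix any $M\ge1$. The \emph{gap} of agent $i$ on a measurable set $B$ is
\[
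\Delta_k^i(B)=\Big|\log\big(\mu_k^i(B)\vee e^{-Mk}\big)-\log\big(\bar\mu_k(B)\vee e^{-Mk}\big)\Big| .
\]
\end{definition}

Thus $\Delta_k^i(B)/k$ compares the two exponential rates, each capped at $M$. Network independence of the rate means that the gap is $o(k)$ for every $M$.

\subsection{Comparison with the Centralized Belief}

The next result bounds the gap in terms of the centralized normalizing constant alone.

\begin{proposition}\label{prop}
Let Assumptions~\ref{as:obs} and~\ref{as:net} hold. For $K\ge1$ and $H\ge0$, let $\mathcal{E}$ be the event that $\bar Z_k\ge e^{-H}$ for all $k\le2K$. Then, for every $i$ and every measurable $B$,
\[
\frac1K\sum_{k=K+1}^{2K}\E\big[\Delta_k^i(B)\one_{\mathcal{E}}\big]\le C\Big(M+\frac HK\Big),
\]
where $C$ depends only on $A$.
\end{proposition}

\begin{IEEEproof}
Let $\sigma$ be either $\pi$ or the measure $(\one_B\vee e^{-2MK})\pi$. For an array of weights $w$, put
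\[
Z(w)=\int\prod_{t,j}(R_t^j)^{w_{tj}}\,d\sigma .
\]
Let $F_k^i$ and $F_k$ be the values of $\log Z$ at the two arrays in Eq.~\eqref{eq:closed}, and let $F_k=\log\sigma(\Theta)\le0$ for $k\le0$. Set $H'=H+2MK\ge2K$. On $\mathcal{E}$ we have $F_k\ge-H'$ for all $k\le2K$.

For a probability measure $\mu$, the number $\mu(B)+e^{-2MK}\mu(B^c)$ lies between $\mu(B)\vee e^{-2MK}$ and twice that value. Raising the floor from $e^{-2MK}$ to $e^{-Mk}$ cannot increase a difference of logarithms. Hence $\Delta_k^i(B)$ is at most $\log2$ plus the sum of $|F_k^i-F_k|$ over the two choices of $\sigma$. It suffices to show
\begin{equation}\label{eq:goal}
\sum_{k=K+1}^{2K}\E\big[|F_k^i-F_k|\one_{\mathcal{E}}\big]=O(H'),
\end{equation}
where implied constants depend only on $A$.

\emph{Lower bound on $F_k^i$.} On the event $\mathcal{E}_k=\{F_k\ge-H'\}\supseteq\mathcal{E}$, let $\sigma_k$ be the probability measure proportional to $\prod_{t\le k,\,j}(R_t^j)^{1/n}\sigma$. Define
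\[
G_t=\sum_{j=1}^n\int|\log R_t^j|\,d\sigma_k,\qquad \Gamma=\int\prod_{t\le k,\,j}(1+R_t^j)\,d\sigma .
\]
Jensen's inequality and Eq.~\eqref{eq:mix} give
\[
F_k^i-F_k\ge-C_0\sum_{t=1}^k\beta^{k-t}G_t .
\]
For $R>0$ we have $R^{1/n}e^{|\log R|/n}=1\vee R^{2/n}\le1+R$. A second use of Jensen's inequality therefore gives $\frac1n\sum_tG_t\le\log\Gamma-F_k$. Since $\E\Gamma\le2^{nk}$,
\[
\sum_{t=1}^k\E[G_t\one_{\mathcal{E}_k}]\le n\big(H'+\log(1+2^{nk})\big)=O(H').
\]
Both $\sigma_k$ and $\mathcal{E}_k$ are invariant under permutations of the $k$ observation times, so all terms of this sum are equal. It follows that $\E[(F_k-F_k^i)^+\one_{\mathcal{E}}]=O(H'/k)$. The sum over $K<k\le2K$ is $O(H')$.

\emph{Upper bound on $F_k^i$.} Choose $\tau_0$ so large that $\phi_\tau=(1-\beta)\beta^{\tau-\tau_0}\ge nC_0\beta^\tau$ for all $\tau\ge\tau_0$. These numbers $\phi_\tau$ sum to one. For each $\tau\ge\tau_0$, define an array $w^{(\tau)}$ on the first $k$ times as follows:
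\begin{itemize}
\item at lags below $\tau_0$, it equals the weights of agent $i$;
\item at lag $\tau$, if $\tau<k$, it equals $1/n+([A^\tau]_{ij}-1/n)/\phi_\tau$;
\item at all other lags, it equals $1/n$.
\end{itemize}
All entries lie in $[0,1]$, and $\sum_\tau\phi_\tau w^{(\tau)}$ is the array of agent $i$. By H\"older's inequality, $F_k^i\le\sum_\tau\phi_\tau\log Z(w^{(\tau)})$. Thus, on $\mathcal{E}$,
\begin{equation}\label{eq:split}
(F_k^i-F_k)^+\le\sum_{\tau\ge\tau_0}\phi_\tau\Big[\big(\log Z(w^{(\tau)})-F_{k-\tau-1}\big)^++(F_{k-\tau-1}-F_k)^+\Big].
\end{equation}
The array $w^{(\tau)}$ equals $1/n$ up to time $k-\tau-1$. By Eq.~\eqref{eq:aff}, the conditional mean of $Z(w^{(\tau)})$ given the observations up to that time is at most $e^{F_{k-\tau-1}}$. Since $\log^+x\le x$, the first term in the bracket has expectation at most $1$ on $\mathcal{E}$. For the same reason, $\E[(F_t-F_{t-1})^+\one_{\mathcal{E}}]\le1$. The identity
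\[
\sum_{t=1}^{2K}(F_{t-1}-F_t)^+=F_0-F_{2K}+\sum_{t=1}^{2K}(F_t-F_{t-1})^+
\]
now shows that its left side has expectation at most $H'+2K$ on $\mathcal{E}$. Summed over $k\le 2K$, the second term in the bracket is at most $\tau+1$ times this left side. Eq.~\eqref{eq:split} yields
\[
\sum_{k=K+1}^{2K}\E\big[(F_k^i-F_k)^+\one_{\mathcal{E}}\big]\le K+(H'+2K)\sum_{\tau\ge\tau_0}(\tau+1)\phi_\tau=O(H').
\]
This proves Eq.~\eqref{eq:goal}.
\end{IEEEproof}

\section{Countable Hypothesis Set}\label{sec:count}

When the true hypothesis has positive initial belief, the gap is bounded on average over time.

\begin{theorem}\label{th:count}
Let Assumptions~\ref{as:obs} and~\ref{as:net} hold, and let $\pi(\{\theta^*\})\ge\epsilon>0$. Then, for all $i$, all $K\ge1$ and all measurable $B$,
\[
\frac1K\sum_{k=K+1}^{2K}\E\,\Delta_k^i(B)\le C\Big(M+\frac1K\log\frac1\epsilon\Big),
\]
where $C$ depends only on $A$.
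\end{theorem}

The comparison in \cite{nou} holds on every sample path, with a constant proportional to $\log(1/\alpha)$. Theorem~\ref{th:count} holds on average, with a constant that does not depend on the likelihoods.

\begin{IEEEproof}
Since $R_t^j(\theta^*)=1$, we have $\bar Z_k\ge\epsilon$. Apply Proposition~\ref{prop} with $H=\log(1/\epsilon)$.
\end{IEEEproof}

\section{Continuum of Hypotheses}\label{sec:cont}

Without an atom at $\theta^*$, the constant $\bar Z_k$ can decay faster than exponentially. We control it through the upper tail of the log-density.

\begin{theorem}\label{th:cont}
Let Assumptions~\ref{as:obs} and~\ref{as:net} hold, and let $1/2\le p<1$. For $\pi$-almost every $\theta^*$ that satisfies
\begin{equation}\label{eq:tail}
\Prob\big(\log\ell^j(S_1^j|\theta^*)>x\big)=o(x^{-p})\quad\text{as }x\to\infty,\text{ for all }j,
\end{equation}
we have, for every $i$, every measurable $B$ and every $\varepsilon>0$,
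\[
\lim_{K\to\infty}\frac1K\sum_{k=K+1}^{2K}\Prob\big(\Delta_k^i(B)>\varepsilon k^{1/p-1}\big)=0 .
\]
\end{theorem}

For $p=1/2$ this is network independence of the rate. In particular, if $-\frac1k\log\mu_k^i(B)$ and $-\frac1k\log\bar\mu_k(B)$ both converge in probability to constants in $[0,\infty]$, then the constants are equal.

The theorem needs no lower bound on the likelihoods, no covering condition and no prior mass condition. Condition~\eqref{eq:tail} holds whenever $\int\ell^j(\log^+\ell^j)^p\,d\nu^j<\infty$ at $\theta^*$ for all $j$.

The proof uses Doob's device \cite{doob} of drawing $\theta^*$ from the prior. Let
\[
\Sigma_K=\sum_{t=1}^K\sum_{j=1}^n\log^+\ell^j(S_t^j|\theta^*).
\]

\begin{lemma}\label{lem:norm}
For $\pi$-almost every $\theta^*$, almost surely, for all large $K$, the constants $\bar Z_k$ and $Z_k^i$ with $k\le K$ are all at least $K^{-2}e^{-2\Sigma_K}$.
\end{lemma}

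\begin{IEEEproof}
Let $U(\theta)=\prod_{t\le K,\,j}\min\{\ell^j(S_t^j|\theta),1\}$ and $V_K=\int U\,d\pi$. Since the weights lie in $[0,1]$, each constant in question is at least $V_Ke^{-\Sigma_K}$.

Draw $\theta^*$ from $\pi$. The joint density of $\theta^*$ and the first $K$ rounds of observations, with respect to the product of $\pi$ and the dominating measures, is $U(\theta^*)e^{\Sigma_K}$. On the event $\{V_K\le K^{-2}e^{-\Sigma_K}\}$, this density is at most $K^{-2}U(\theta^*)/V_K$ when $V_K>0$. When $V_K=0$, it vanishes for $\pi$-almost every $\theta^*$. Integrating first over $\theta^*$ shows that the event has probability at most $K^{-2}$. The Borel-Cantelli lemma and Fubini's theorem finish the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:cont}]
Integrating Eq.~\eqref{eq:tail} gives $\E\min\{\log^+\ell^j(S_1^j|\theta^*),x\}=o(x^{1-p})$. Markov's inequality for the sum of the truncated terms then gives $\Prob(\Sigma_{2K}\ge x)\le K\cdot o(x^{-p})$. Hence $\Sigma_{2K}/K^{1/p}\to0$ in probability.

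Fix $\eta>0$ and take $H=\eta K^{1/p}$ in Proposition~\ref{prop}. By Lemma~\ref{lem:norm}, $\Prob(\mathcal{E})\to1$. The average in the theorem is at most
\[
\Prob(\mathcal{E}^c)+\frac{C(M+\eta K^{1/p-1})}{\varepsilon K^{1/p-1}},
\]
which tends to $C\eta/\varepsilon$. Let $\eta\to0$.
\end{IEEEproof}

\section{Network-Dependent Learning}\label{sec:ex}

We now show that Theorem~\ref{th:cont} is tight. In this section $A$ is symmetric and positive definite. The lazy Metropolis matrices of \cite{nou} have these properties.

\begin{definition}
Let $\lambda_i\in(0,1)$ be the largest eigenvalue of $A$, other than $1$, that has an eigenvector with a nonzero $i$-th entry.
\end{definition}

The maximum of $\lambda_i$ over the agents is the second largest eigenvalue of $A$. By the spectral theorem, there is an $a>0$ such that, for all $\tau\ge0$ and all $j$,
\begin{equation}\label{eq:spec}
[A^\tau]_{ii}-1/n\ge a\lambda_i^\tau,\qquad \left|[A^\tau]_{ij}-1/n\right|\le\lambda_i^\tau .
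\end{equation}

\begin{theorem}\label{th:ex}
Fix $n\ge2$, an exponent $1/2\le p<1$, a function $\psi$ with $\psi(x)\to\infty$ as $x\to\infty$, and a closed set $\Lambda\subseteq[0,1]$. There is a model with $\Theta=[0,1)^2$, uniform $\pi$ and a countable alphabet, in which distinct hypotheses give distinct joint laws, with the following properties. They hold for almost every $\theta^*=(u^*,y^*)$, every symmetric positive definite $A$ satisfying Assumption~\ref{as:net}, and every agent $i$.
\begin{enumerate}[(a)]
\item For all $j$ and all large $x$, $\Prob(\log\ell^j(S_1^j|\theta^*)>x)\le\psi(x)x^{-p}$.
\item For every $r>0$ there is a $c_r>0$ such that $\Prob\big(\bar\mu_k(\mathcal{B}_r(\theta^*))\ge1-e^{-c_rk}\big)\to1$. If $\lambda_i\in\Lambda$, the same holds for $\mu_k^i$.
\item If $\lambda_i\notin\Lambda$, there is a measurable set $B$ such that $\Prob\big(\Delta_k^i(B)\ge k^{1/p-1}/4\big)\to1$.
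\item If $\lambda_i\notin\Lambda$ and $p=1/2$, then for every $\eta\in(0,1)$,
\[
\frac1k\log\mu_k^i\big(\{(u,y)\mid u\ge\eta\}\big)\to-\infty\quad\text{in probability}.
\]
The same limit holds for the ball $\mathcal{B}_r(\theta^*)$ whenever $r<u^*/9$.
\end{enumerate}
\end{theorem}

Parts (a) and (c) show that the tail in Eq.~\eqref{eq:tail} cannot be enlarged to $\psi(x)x^{-p}$. At $p=1/2$, parts (b) and (d) say that agent $i$ learns if and only if $\lambda_i\in\Lambda$. Otherwise it discards the truth faster than exponentially. The centralized belief learns in either case, so the failure is caused by the network.

For example, take $p=1/2$ and lazy Metropolis weights. The complete graph has $\lambda_i=1/2$, and the ring with $n\ge4$ has $\lambda_i=\frac23+\frac13\cos\frac{2\pi}n\ge\frac23$. With $\Lambda=[2/3,1]$ the ring learns and the complete graph fails. With $\Lambda=[0,1/2]$ the outcomes are reversed. On the path with three agents, $\lambda_i$ equals $5/6$ at the ends and $1/2$ in the middle, so under either choice of $\Lambda$ neighbors reach different conclusions.

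The construction works as follows. Around time $k$, some rare observations reveal parts of a random key. Because their weights are below one, a hypothesis that treats the key as noise gains about $k^{1/p}$ in log-belief. Such a hypothesis can afford to lose about $k^{1/p-1}$ on each of its other observations. We use this allowance to make it measure the weights of those observations, estimate $\lambda_i$, and penalize large $u$ if the estimate is far from $\Lambda$. At $p=1/2$ the penalty overtakes the ordinary evidence about $u$, which is linear in $k$.

\subsection{The Model}

Since $\lambda_i>0$, we may add $0$ to $\Lambda$. Put $s=1/p-1\in(0,1]$. For each \emph{stage} $v\ge1$, let
\[
q_v=2^{-v-2},\qquad \delta_v=2^{-4^v},\qquad T_v=\log(1/\delta_v),\qquad g_v=80v^{s+2}\delta_v^{-2}.
\]
Choose integers $1=l_1<l_2<\cdots$ such that, for $v\ge2$,
\begin{equation}\label{eq:stages}
l_v\ge4^v\vee7l_{v-1},\qquad \psi(x)\ge(2g_v)^p\ \text{ for all }x\ge l_v .
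\end{equation}
Stage $v$ consists of the \emph{levels} $l_v\le l<l_{v+1}$. For such a level write $v(l)=v$, and set
\[
D_l=2^{9l},\qquad b_l=v^{s+1}2^{sl},\qquad \gamma_l=b_l/\delta_v^2,\qquad J_l=\big\lceil\exp(g_v2^{l/p})\big\rceil .
\]
Note that $g_v2^{l/p}=80v2^l\gamma_l$.

A hypothesis consists of a number $u\in[0,1)$ and a state $\xi_l$ for each level. The state is either a \emph{key} $\kappa\in\{1,\dots,J_l\}^{D_l}$ or a \emph{table} $c\in\{0,\delta_v,2\delta_v,\dots,1\}^{n\times D_l}$, where $v=v(l)$.

\emph{Likelihoods.} An observation of agent $j$ is of one of three kinds.
\begin{itemize}
\item With probability $1/2$ it is a coin, which shows heads with probability $(1+u)/3$.
\item For each $l$, with probability $2^{-l-2}$ it is a \emph{key symbol} $(l,x,z)$, where $x$ is uniform on $\{1,\dots,D_l\}$. If $\xi_l$ is a key $\kappa$, then $z=\kappa_x$. If $\xi_l$ is a table, then $z$ is uniform on $\{1,\dots,J_l\}$ and independent of $x$.
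\item For each $v$, with probability $q_v$ it is a \emph{probe} of stage $v$. A probe has one coordinate $x_l\in\{0,\dots,D_l\}$ for each level of the stage, and these coordinates are independent. If $\xi_l$ is a key, $x_l$ is uniform on $\{1,\dots,D_l\}$. If $\xi_l$ is a table $c$, each value $x\ge1$ has probability $e^{-2\gamma_l(1-c_{jx})}/D_l$, and $0$ has the remaining probability.
\end{itemize}
The measure $\nu^j$ uses the same probabilities $1/2$, $2^{-l-2}$ and $q_v$. Under it the coin is fair and $(x,z)$ is uniform. The probe coordinates are independent, with $x_l$ equal to $0$ with probability $2^{-l}$ and otherwise uniform.

\emph{Initial belief.} For a table $c$ at level $l$ of stage $v$, define
\[
N(c)=\max_j\#\{x\mid c_{jx}\ge1/n+3\delta_v\},\qquad \hat\lambda(c)=\exp\big(-q_vT_v/N(c)\big),
\]
with $\hat\lambda(c)=0$ if $N(c)=0$. Let $\chi(c)=1$ if the distance from $\hat\lambda(c)$ to $\Lambda$ exceeds $1/v$, and $\chi(c)=0$ otherwise. Let $\omega_l$ be the probability distribution on tables proportional to $\exp(-\gamma_l\sum_{j,x}c_{jx}^2)$.

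The number $u$ is uniform. Given $u$, the states are independent, and a table $c$ has probability
\begin{equation}\label{eq:prior}
Q_l(c|u)=2^{-l}\omega_l(c)\,e^{-b_lu\chi(c)} .
\end{equation}
The remaining probability is divided equally among the keys.

To place this on the square, fix $u$ and split $[0,1)$ into half-open intervals of lengths $Q_1(\cdot|u)$, in a fixed order. Split each of them in the proportions $Q_2(\cdot|u)$, and continue. A point $y\in[0,1)$ then determines the sequence $(\xi_l)$, and a uniform $y$ gives the required law. Every state has probability at most $1/2$, so different points $y$ give different sequences. The joint law of one round of observations determines $u$ and every $\xi_l$, and hence $\theta=(u,y)$.

By Eq.~\eqref{eq:prior} and the Borel-Cantelli lemma, almost every $\theta^*$ has $u^*>0$ and only finitely many tables among its states $\xi_l^*$. We fix such a $\theta^*$ from now on.

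\subsection{Analysis of the Beliefs}

Fix a time $k$ and one of the beliefs in Eq.~\eqref{eq:closed}. Up to a factor free of $\theta$, the weighted likelihood is $\cL_0(u)\prod_{l\ge1}\cL_l(\xi_l)$. Here $\cL_0$ comes from the coins. Each key symbol of level $l$ contributes to $\cL_l$ the conditional probability of $z$ times $J_l$, raised to its weight. Each probe of stage $v(l)$ contributes the probability of $x_l$ times $D_l$, raised to its weight.

Let $X_l$ be the average of $\cL_l$ over the keys, and let $Y_l=\sum_c\omega_l(c)\cL_l(c)$. Let $\rho_l$ be the fraction of $Y_l$ contributed by tables with $\chi(c)=1$. Define
\[
\zeta_l(u)=X_l+2^{-l}Y_l\big(1-\rho_l+\rho_le^{-b_lu}\big),\qquad \zeta(u)=\prod_{l\ge1}\zeta_l(u).
\]
Every $\zeta_l$ is positive and nonincreasing on $[0,1]$. The product converges because $1\le\zeta_l\le1+2^{-l}$ for levels not involved in any observation.

The keys have total probability at least $1-2^{-l}$. Hence the mean of $\cL_l$ under $Q_l(\cdot|u)$ lies between $(1-2^{-l})\zeta_l(u)$ and $\zeta_l(u)$. Since $\prod_l(1-2^{-l})>1/4$, the marginal belief on $u$ has an unnormalized density $f$ with
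\begin{equation}\label{eq:marg}
\tfrac14\cL_0(u)\zeta(u)\le f(u)\le\cL_0(u)\zeta(u).
\end{equation}

Call a level \emph{current} if $\frac13\log_2k\le l\le2\log_2k$. For large $k$, the state $\xi_l^*$ is a key at all current and higher levels. Consider the following two conditions on the first $k$ rounds of observations:
\begin{enumerate}[(i)]
\item at each current level $l$, no two key symbols share $x$ and no two probes share $x_l$;
\item no key symbol has level above $2\log_2k$.
\end{enumerate}
Current levels have $D_l\ge k^3$, so union bounds show that each condition fails with probability $O(1/k)$. We work on the event that both hold.

The next lemma shows that the tables read the eigenvalue correctly. We call the belief \emph{accepted} if it is $\bar\mu_k$, or if it is $\mu_k^i$ with $\lambda_i\in\Lambda$. Otherwise we call it \emph{rejected}.

\begin{lemma}\label{lem:read}
With probability tending to one, every current level satisfies $\rho_l\le e^{-b_l}$ if the belief is accepted, and $1-\rho_l\le e^{-b_l}$ if it is rejected.
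\end{lemma}

\begin{IEEEproof}
Let $l$ be current and $v=v(l)$. Let $W_{jx}$ be the weight of the probe of agent $j$ with $x_l=x$, or $0$ if there is none. By (i), $W$ is well defined, and its entries lie in $[0,1]$. Completing the square gives
\[
\omega_l(c)\cL_l(c)\propto\prod_{j,x}\exp\big(-\gamma_l(c_{jx}-W_{jx})^2\big).
\]
Under the corresponding probability distribution the entries of $c$ are independent. Each ranges over at most $2/\delta_v$ values, one of which is within $\delta_v$ of $W_{jx}$. So $|c_{jx}-W_{jx}|>2\delta_v$ has probability at most $(2/\delta_v)e^{-3b_l}$. For large $l$, Eq.~\eqref{eq:stages} gives
\begin{equation}\label{eq:count}
2nD_l/\delta_v\le2n2^{10l}\le e^{b_l}.
\end{equation}
Thus all but a fraction $e^{-b_l}$ of $Y_l$ comes from tables with $\|c-W\|_\infty\le2\delta_v$. It remains to evaluate $\chi$ on these tables.

For $\bar\mu_k$, all entries of $W$ are at most $1/n$. Hence $N(c)=0$, and $\chi(c)=0$ because $0\in\Lambda$.

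For $\mu_k^i$ we use Eq.~\eqref{eq:spec}. Every stage-$v$ probe of agent $i$ whose lag satisfies $a\lambda_i^\tau\ge5\delta_v$ is counted in row $i$ of $c$. Every entry counted in any row comes from a probe whose lag satisfies $\lambda_i^\tau\ge\delta_v$. Each of these conditions holds for $T_v/\log(1/\lambda_i)+O(1)$ lags. All these lags are below $k$ for large $k$, because $T_v\le l\le2\log_2k$.

Consequently, $N(c)$ lies between one binomial variable and the maximum of $n$ binomial variables. These variables depend only on the stage, and each has mean
\[
\frac{q_vT_v}{\log(1/\lambda_i)}+O(1),\qquad\text{where } q_vT_v=2^{v-2}\log2 .
\]
By Chebyshev's inequality, with probability $1-O(2^{-v/2})$, all the tables in question at current levels of stage $v$ satisfy
\[
\frac{N(c)}{q_vT_v}=\frac1{\log(1/\lambda_i)}+O(2^{-v/4}).
\]
For large $v$ this gives $|\hat\lambda(c)-\lambda_i|\le1/v$.

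Since $l_{v+1}\ge7l_v$, the current levels meet at most two stages, and the indices of these stages tend to infinity with $k$. If $\lambda_i\in\Lambda$, we obtain $\chi(c)=0$. Otherwise the distance from $\lambda_i$ to the closed set $\Lambda$ eventually exceeds $2/v$, and $\chi(c)=1$.
\end{IEEEproof}

\begin{lemma}\label{lem:tilt}
With probability tending to one, an accepted belief satisfies
\begin{equation}\label{eq:flat}
\zeta(0)/\zeta(1)\le\exp(k^{s/2}).
\end{equation}
There is a deterministic level $m=m(k)$ with $b_m/k^s\to\infty$ such that, with probability tending to one, a rejected belief satisfies
\begin{equation}\label{eq:steep}
\zeta(u)/\zeta(u')\le6e^{-b_m(u-u')}\qquad\text{for all }0\le u'\le u\le1 .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Suppose the belief is accepted. Below the current levels we use $\zeta_l(0)/\zeta_l(1)\le e^{b_l}$. At current levels the ratio is at most $1/(1-\rho_l)\le2$, by Lemma~\ref{lem:read}. At higher levels, (ii) gives $X_l=1$, and $Y_l\le1$, so the ratio is at most $1+2^{-l}$. Since $v(l)\le l$,
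\[
\log\frac{\zeta(0)}{\zeta(1)}\le(\log_2k)^{s+2}k^{s/3}+2\log k+1 .
\]
This proves Eq.~\eqref{eq:flat} for large $k$.

Suppose the belief is rejected. Let $m$ be the largest level with $v(m)2^m\le k$, and put $v=v(m)$. Then $v2^m\le k<4v2^m$. Hence $m$ is current for large $k$, and $b_m\ge v(k/4)^s$ with $v\to\infty$.

Since $k2^{-m}\to\infty$, with probability tending to one agent $i$ sees a key symbol of level $m$ by time $k/2$. By Eq.~\eqref{eq:mix}, its weight lies in $(0,3/4]$ for large $k$. By (i), each key symbol of level $m$ with weight $w>0$ contributes a factor $J_m^{w-1}\le1$ to $X_m$. Therefore
\[
X_m\le J_m^{-1/4}\le\exp(-20v2^m\gamma_m)\le e^{-5k\gamma_m}.
\]
By Eq.~\eqref{eq:count}, the zero table has $\omega_m(0)\ge(1+\delta_v^{-1}e^{-b_m})^{-nD_m}\ge e^{-1}$. It also has $\cL_m(0)\ge e^{-2k\gamma_m}$, because the weights sum to $k$. Thus $2^{-m}Y_m\ge e^{-4k\gamma_m}$, and so $X_m\le e^{-b_m}2^{-m}Y_m$. Together with $1-\rho_m\le e^{-b_m}$, this gives
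\[
\tfrac12e^{-b_mu}\le\frac{\zeta_m(u)}{2^{-m}Y_m}\le3e^{-b_mu}\qquad\text{for }0\le u\le1 .
\]
All other factors of $\zeta$ are nonincreasing, and Eq.~\eqref{eq:steep} follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:ex}]
(a) The density $\ell^j(\cdot|\theta^*)$ is at most $4/3$ on coins. On probes it is at most $4\prod 2^l$, where the product runs over the finitely many levels at which $\xi_l^*$ is a table. On key symbols of level $l$ it is at most $J_l$.

For large $x$, let $l$ be the first level with $\log J_l>x$, and let $v=v(l)$. The tail probability is then at most $2^{-l}$. We have $x<2g_v2^{l/p}$ and $x\ge\log J_{l-1}\ge l\ge l_v$. By Eq.~\eqref{eq:stages},
\[
2^{-l}\le(2g_v)^px^{-p}\le\psi(x)x^{-p}.
\]

(b) For either belief and each $j$, the weights satisfy $\sum_t\min\{w_{tj},1-w_{tj}\}\ge k/n-O(1)$. Fix $\eta>0$. Apply Eq.~\eqref{eq:aff} to the laws obtained from the true one by changing $u$ alone. It shows that
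\[
\int_{|u-u^*|>\eta}\frac{\cL_0(u)}{\cL_0(u^*)}\,du
\]
has an exponentially small mean. On the other hand, $\log\cL_0$ is $k$-Lipschitz, so the same integral over $[0,1)$ is at least $1/(ek)$. By Markov's inequality,
\begin{equation}\label{eq:coin}
\frac{\int_{|u-u^*|>\eta}\cL_0(u)\,du}{\int_0^1\cL_0(u)\,du}\le e^{-c'k}
\end{equation}
with probability tending to one, for some $c'>0$. For an accepted belief, Eqs.~\eqref{eq:marg} and~\eqref{eq:flat} then bound the belief on $\{|u-u^*|>\eta\}$ by $4\exp(k^{s/2}-c'k)$.

Next fix a level $l$. Given $u$, the belief on $\xi_l$ is proportional to $Q_l(\cdot|u)\cL_l$, and $Q_l(\xi_l^*|u)$ is bounded away from zero uniformly in $u$. Replacing $\xi_l^*$ by any of the finitely many other states $\xi$ changes the law of some agent. By Eq.~\eqref{eq:aff}, $\cL_l(\xi)/\cL_l(\xi_l^*)$ has an exponentially small mean. So the belief on $\{\xi_l\ne\xi_l^*\}$ is also exponentially small with probability tending to one.

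If $|u-u^*|\le\eta$ and $\xi_l=\xi_l^*$ for all $l<l_v$, then the law of each agent is within total variation $\eta+2^{-v}$ of the true one. Choosing $\eta$ and $v$ with $\eta+2^{-v}\le r^2$ proves (b).

(c) Let $\eta=(1-u^*)/3$ and $B=\{u\ge u^*+2\eta\}$. Let $I_k$ be the ratio of $\int_{u^*+2\eta}^1\cL_0$ to $\int_0^1\cL_0$ for the centralized weights. Since $\cL_0$ varies by a factor of at most $2^k$, we have $I_k\ge\eta2^{-k}$.

By Eq.~\eqref{eq:mix}, the function $\cL_0$ of agent $i$ is within a constant factor of the centralized one. Hence Eqs.~\eqref{eq:marg} and \eqref{eq:flat}--\eqref{eq:coin} give, with probability tending to one,
\[
\bar\mu_k(B)\ge\tfrac14e^{-k^{s/2}}I_k,\qquad
\mu_k^i(B)\le\frac{4\zeta(u^*+2\eta)\int_{u^*+2\eta}^1\cL_0}{\zeta(u^*+\eta)\int_0^{u^*+\eta}\cL_0}\le O(1)\,e^{-\eta b_m}I_k .
\]
As $M\ge1$, it follows that
\[
\Delta_k^i(B)\ge\min\{\eta b_m,(1-\log2)k\}-k^{s/2}-O(1).
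\]
This exceeds $k^s/4$ for large $k$.

(d) Here $s=1$, so $b_m/k\to\infty$. Compare $\{u\ge\eta\}$ with $\{u\le\eta/2\}$. By Eqs.~\eqref{eq:marg} and~\eqref{eq:steep}, with probability tending to one,
\[
\mu_k^i(\{u\ge\eta\})\le\frac{48}{\eta}\,2^ke^{-\eta b_m/2}.
\]
This proves the first claim. An observation is a head with probability $(1+u)/6$, so the Hellinger distance of each agent's law from the true one is at least $|u-u^*|/9$. Thus $\mathcal{B}_r(\theta^*)\subseteq\{u\ge u^*-9r\}$, which proves the second claim.
\end{IEEEproof}

\section{Conclusions}\label{sec:con}

In probability and at most times, network independence of the learning rate holds under much weaker conditions than those of \cite{nou}. An atom of the prior at the true hypothesis suffices. So does, at prior-almost every hypothesis, an upper tail $o(x^{-1/2})$ for the log-density. The exponent $1/2$ is sharp. Just beyond it, for symmetric positive definite weights, the eigenvalues at which an agent learns can be prescribed by an arbitrary closed set.

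Our examples use infinite alphabets and likelihoods that can vanish, so they lie outside the assumptions of \cite{nou} and do not contradict its results. We have not treated tails of exact order $x^{-1/2}$. It also remains to determine for which sets the averaging over time in Theorems~\ref{th:count} and~\ref{th:cont} can be removed.

\end{document}
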